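# Dimension Limits of Bootstrap Error Estimation for Randomized Least-Squares Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopes, Wang and Mahoney (2018) showed that bootstrapping the $m$ rows of a sketch gives a valid error bound for a randomized least-squares solution, provided that the number of unknowns $d$ is fixed. We determine how fast $d$ may grow. For every non-degenerate input and every sketch in their class, the bound on the prediction error has its nominal coverage if and only if $d=o(m^{4/5})$ for the classic sketch, and if and only if $d=o(m^{2/3})$ for the iterative Hessian sketch. Beyond these rates the coverage tends to one. For Gaussian sketches, the same rates suffice in every norm. A different way of resampling $m$ rows raises either exponent to $6/7$, and no such scheme does better. For uniform row sampling, we construct well-conditioned, incoherent inputs on which the coverage tends to zero when $m^{2/3}\ll d\ll m$. On these inputs, calibration cannot be restored by tuning the bootstrap weights and rescaling the output.

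## 1 Introduction

A sketching algorithm replaces a tall least-squares (LS) problem with a much shorter random one, so the accuracy of its answer is random. Lopes, Wang and Mahoney (2018), henceforth LWM, proposed to measure this accuracy by resampling the rows of the sketch. Their method never revisits the full matrix, and it applies to any norm.

The supporting theory keeps $d$ fixed while the sketch size $m$ diverges. However, sketching saves the most work when $d$ is large and $m$ is not much larger. It is therefore important to know how many rows are needed before a reported 95% bound holds with probability near 95%.

This paper answers that question with matching upper and lower bounds. The answer depends on the algorithm, on the sketching matrix and on the bootstrap weights, in ways that are invisible in fixed dimension.

### 1.1 Setup and Background

Let $A\in\mathbb R^{n\times d}$ have rank $d$, let $b\in\mathbb R^n$, and let $x_{\rm opt}$ minimize $\|Ax-b\|_2$. These objects are deterministic. For a random matrix $S\in\mathbb R^{m\times n}$, put $\tilde A=SA$ and $\tilde b=Sb$.

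**Classic Sketch (CS).** This algorithm (Drineas et al., 2006) returns
$$\tilde x=\operatorname*{argmin}_x\|\tilde Ax-\tilde b\|_2 .$$

**Iterative Hessian Sketch (IHS).** Given $\hat x_{t-1}$ and $g_{t-1}=A^\top(A\hat x_{t-1}-b)$, this algorithm (Pilanci and Wainwright, 2016) draws a fresh $S$ and returns
$$\hat x_t=\hat x_{t-1}-(\tilde A^\top\tilde A)^{-1}g_{t-1}.$$
We condition on the earlier iterations, so $\hat x_{t-1}$ is an arbitrary deterministic vector.

We always assume that $Ax_{\rm opt}\ne b$ for CS and that $\hat x_{t-1}\ne x_{\rm opt}$ for IHS. Otherwise there is no error to estimate.

### 1.2 Problem Formulation

Fix $\alpha\in(0,1)$ and a norm $\|\cdot\|_\circ$. Let $x_{\rm out}$ stand for $\tilde x$ or $\hat x_t$. The *coverage* of an error estimate $\varepsilon(\alpha)$ is
$$\mathsf C_m=\mathbb P\big(\|x_{\rm out}-x_{\rm opt}\|_\circ\le\varepsilon(\alpha)\big).$$
The estimate is *valid* if $\liminf\mathsf C_m\ge1-\alpha$, and *calibrated* if $\mathsf C_m\to1-\alpha$. Theorem 1 of LWM asserts validity, which they deduce from consistency of the bootstrap distribution. We ask how far each property extends when $d$ grows.

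Our lower bounds use the *prediction norm* $\|x\|_\circ=\|Ax\|_2$. In this norm, the squared error equals the excess value of the LS objective $\|Ax-b\|_2^2$.

### 1.3 Main Contributions

We obtain the limiting coverage in the prediction norm throughout the range $1\ll d\ll m$ (Theorem 1). The formula requires only the eight moments that LWM require of the sketch, and no condition on the input. It yields the exponents $4/5$ and $2/3$ for their two algorithms, and the ceiling $6/7$ for resampling.

For Gaussian sketches, we show that no other norm imposes a stricter limit on $d$ (Theorem 2). For uniform row sampling, we show that even validity fails beyond $d\asymp m^{2/3}$, and that tuning cannot restore calibration (Theorem 3).

### 1.4 Related work

For sketching in fixed dimension, Narahara et al. (2026) extend the method of LWM to ridge regression and prove calibration, and Wang et al. (2024) develop inference for many types of sketches. Ahfock et al. (2021) give exact pivots for Gaussian sketches.

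For CS, the method is the pairs bootstrap of regression. Mammen (1993) proved its consistency for a single linear contrast under conditions allowing $d^{1+\delta}/m\to0$. The closest work to ours is El Karoui and Purdom (2018). They computed the variance of the weighted bootstrap for Gaussian designs when $d/m$ has a positive limit, and found Efron's weights conservative. They proposed weights tuned to $d/m$, and suggested that a correction working across designs may be hard to find. Theorem 3 proves a form of that suggestion.

Clarté et al. (2024) describe the limiting inner products of differently weighted estimators, and Du and Patil (2024) express the effect of weights through the S-transform. The leading-order quantities $T$ and $a$ in our proofs belong to this line of work, and we claim no novelty for them. Coverage requires relative precision $o(d^{-1/2})$ and a conditional limit law, which those results do not provide. To our knowledge, the thresholds below are new.

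**Notation.** For $u\in\mathbb R^m$, write $\langle u\rangle=\frac1m\sum_iu_i$ and $D_u=\operatorname{diag}(u)$. Products and functions of such vectors are taken entrywise. An unmarked norm is Euclidean or spectral. The standard normal distribution function is $\Phi$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

## 2 Method

We study the method of LWM within the class of exchangeably weighted bootstraps (Præstgaard and Wellner, 1993). Let $w\in[0,\infty)^m$ be a random vector with $\langle w\rangle=1$, independent of $S$.

### 2.1 Error Estimation for CS

> **Algorithm 1.** For $l=1,\dots,B$, draw an independent copy of $w$ and compute
> $$\tilde x^*=(\tilde A^\top D_w\tilde A)^{-1}\tilde A^\top D_w\tilde b,\qquad\varepsilon_l^*=\|\tilde x^*-\tilde x\|_\circ .$$
> Return the empirical $(1-\alpha)$-quantile $\varepsilon(\alpha)$ of $\varepsilon_1^*,\dots,\varepsilon_B^*$.

### 2.2 Error Estimation for IHS

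> **Algorithm 2.** Proceed as in Algorithm 1, with
> $$\hat x_t^*=\hat x_{t-1}-(\tilde A^\top D_w\tilde A)^{-1}g_{t-1},\qquad\varepsilon_l^*=\|\hat x_t^*-\hat x_t\|_\circ .$$

*Efron's weights* are the counts from $m$ draws with replacement. With this choice, the two algorithms are those of LWM. A singular matrix occurs with vanishing probability in any one replicate, and may be handled by any convention.

**Heuristic interpretation.** The prediction error has relative fluctuations of order $d^{-1/2}$. A bootstrap that misjudges its size by a relative amount $(d/m)^j$ should therefore lose calibration when $(d/m)^j\asymp d^{-1/2}$. The generic case is $j=1$, which gives $d\asymp m^{2/3}$. For CS with Efron's weights, the first-order term cancels, and $j=2$ gives $d\asymp m^{4/5}$.

## 3 Main Results

**Asymptotics.** All objects may depend on $m$. We assume that $d\to\infty$, $d/m\to0$ and $B\to\infty$ as $m\to\infty$.

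**Assumption 1.** *The entries of $\sqrt mS$ are i.i.d. from a fixed law with mean 0, variance 1 and finite eighth moment.*

**Assumption 2.** *The vector $w$ is exchangeable. There is a fixed random variable $W\ge0$ with mean 1, variance 1 and finite moments $M_j=\mathbb EW^j$ such that*
$$\langle f_m(w)\rangle=\mathbb Ef_m(W)+O_P(m^{-1/2})$$
*whenever $|f_m(x)|+|f_m'(x)|\le C(1+x)^C$ with $C$ independent of $m$.*

Each algorithm has a reference sequence $N_1,N_2,\dots$, defined through $N(z)=\sum_{j\ge1}N_jz^j$:
$$\begin{aligned}&\text{CS:}&&N=z(1+N)^2,&&(N_j)=1,2,5,14,42,\dots\\&\text{IHS:}&&N=z+zN+N^2,&&(N_j)=1,2,6,22,90,\dots\end{aligned}\tag{1}$$
These are the Catalan numbers and the large Schröder numbers. Let $k\ge3$ be the first index with $M_k\ne N_k$, and put
$$\theta_m=\frac{(-1)^k(k-1)(M_k-N_k)}{\sqrt2}\cdot\frac{d^{\,k-3/2}}{m^{k-2}}.$$
If there is no such index, put $k=\infty$ and $\theta_m=0$.

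**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For either algorithm and any sequence of inputs, the coverage in the prediction norm satisfies*
$$\mathsf C_m=\Phi(z_{1-\alpha}+\theta_m)+o(1).$$
*In particular, when $k<\infty$, the estimate is calibrated if and only if $d=o\big(m^{(2k-4)/(2k-3)}\big)$.*

**Theorem 2.** *Suppose also that $S$ is Gaussian and, in the case of IHS, that $\theta_m$ is bounded. For any sequence of inputs and norms, $\mathsf C_m$ lies within $o(1)$ of the interval with endpoints $1-\alpha$ and $\Phi(z_{1-\alpha}+\theta_m)$.*

Thus, for Gaussian sketches and either algorithm, calibration holds in every norm if and only if $\theta_m\to0$.

The last theorem concerns *uniform row sampling*, where the rows of $\sqrt{m/n}\,S$ are independent, uniformly chosen standard basis vectors. It allows a wider class of methods. In a *tuned bootstrap*, the law of $W$ in Assumption 2 may depend on $(m,d,n)$. Its variance need only stay bounded away from zero, and each of its moments must stay bounded. The output may also be multiplied by any deterministic factor $\lambda_m>0$.

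**Theorem 3.** *For each $d$ there are two inputs of the same size, with $n=O(d^4)$, $A^\top A=nI_d$, and all leverage scores in $[d/(2n),5d/n]$, that have the following properties. Let $\mathsf C_m^{(1)}$ and $\mathsf C_m^{(2)}$ be their coverages in the prediction norm under uniform row sampling, for either algorithm.*

1. *With Efron's weights, both coverages tend to $1-\alpha$ if $d=o(m^{2/3})$, and both tend to $0$ if $d/m^{2/3}\to\infty$.*
2. *If $d/m^{2/3}\to\infty$, then every tuned bootstrap satisfies $\min\{1-\mathsf C_m^{(1)},\ \mathsf C_m^{(2)}\}\to0$.*

**Remarks.** With Efron's weights, $\theta_m$ is positive. Theorem 1 then describes a loss of calibration while validity persists, whereas Theorem 3 describes a loss of validity. In both cases the ratio of the estimate to the true error still tends to one, and what fails is the probability attached to the bound. Our results do not cover weights that depend on the observed sketch, or general norms for non-Gaussian sketches.

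## 4 Examples

### 4.1 Standard weights

Efron's weights satisfy Assumption 2 with $W\sim\text{Poisson}(1)$. Changing one draw moves two counts by one, so the Efron–Stein inequality gives $\operatorname{var}\langle f_m(w)\rangle=O(1/m)$. Each count is within total variation distance $1/m$ of $W$, so the bias is $O(m^{-1/2})$ by Cauchy–Schwarz.

By Chebyshev's inequality and the mean value theorem, the assumption also holds for i.i.d. copies of $W$ divided by their average. Exponential $W$ gives the Bayesian bootstrap (Rubin, 1981). The remaining schemes below randomly assign the listed values in the listed proportions, with $O(1)$ leftover weights set to 1.

| Weights | $M_3,M_4,M_5$ | CS | IHS |
|---|---|---|---|
| Efron | $5,15,52$ | $m^{4/5}$ (1) | $m^{2/3}$ (1) |
| Bayesian | $6,24,120$ | $m^{2/3}$ (0) | $m^{4/5}$ (1) |
| $0,2$ in proportions $\frac12,\frac12$ | $4,8,16$ | $m^{2/3}$ (1) | $m^{2/3}$ (1) |
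| $0,1,3$ in proportions $\frac13,\frac12,\frac16$ | $5,14,41$ | $m^{6/7}$ (1) | $m^{2/3}$ (1) |
| $0,1,4$ in proportions $\frac14,\frac23,\frac1{12}$ | $6,22,86$ | $m^{2/3}$ (0) | $m^{6/7}$ (1) |

*Table 1: Critical dimensions from Theorem 1. The limiting coverage beyond the critical dimension is in parentheses.*

### 4.2 The limit of resampling

A scheme that resamples $m$ rows in any manner has integer weights.

**Corollary 1.** *In the setting of Theorem 1, no scheme with integer weights is calibrated unless $d=o(m^{6/7})$. This range is attained only by the law on $\{0,1,3\}$ in Table 1 for CS, and only by the law on $\{0,1,4\}$ for IHS.*

*Proof.* Taking $f_m(x)=\sin^2(\pi x)$ shows that $W$ is integer-valued. Suppose $k\ge5$. For CS,
$$\mathbb E\,W(W-1)(W-3)^2=M_4-7M_3+15M_2-9M_1=0,$$
and for IHS,
$$\mathbb E\,W(W-1)(W-4)^2=M_4-9M_3+24M_2-16M_1=0.$$
Both polynomials are nonnegative on the integers. Hence $W$ is supported on the three roots, and its first two moments determine its law. Table 1 then shows that $k=5$. ∎

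**Comments.** The ceiling is caused by integrality, since both sequences in (1) are moments of continuous laws. For IHS, the density is $\sqrt{6x-x^2-1}/(2\pi x^2)$ on $[3-2\sqrt2,3+2\sqrt2]$, which is the free Poisson density of rate 2 divided by $x$. With these weights, Algorithm 2 is calibrated for all $d=o(m)$ in the settings of Theorems 1 and 2. On the other hand, the two values of $N_3$ differ, so no single law passes $m^{2/3}$ for both algorithms.

## 5 Conclusion

With i.i.d. sketch entries, calibrating the method of LWM in the prediction norm takes $m\gg d^{5/4}$ rows for CS and $m\gg d^{3/2}$ rows for IHS. Changing the resampling counts lowers both requirements to $m\gg d^{7/6}$, and no further. Under uniform row sampling, even a tuned bootstrap needs at least order $d^{3/2}$ rows. It remains open whether Theorem 2 holds for every sketch satisfying Assumption 1.

## Outline of Appendices

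Appendices A, B and C prove Theorems 1, 2 and 3. The main technical step is Lemma 1, which is used in all three.

## A Proof of Theorem 1

### A.1 High-level proof

We first put both algorithms in a common form. Write $A=QR$, where $Q$ has orthonormal columns and $R$ is invertible.

- For CS, put $p=d$, $\chi=\|b-Ax_{\rm opt}\|$ and $[y\ X]=\sqrt m\,S\,[(b-Ax_{\rm opt})/\chi\ \ Q]$.
- For IHS, choose $Q$ and $R$ so that $R(x_{\rm opt}-\hat x_{t-1})=\chi e_1$ with $\chi>0$. Put $p=d-1$ and $[y\ X]=\sqrt m\,SQ$.

In both cases $y\in\mathbb R^m$ and $X\in\mathbb R^{m\times p}$. Denote the rows of $[y\ X]$ by $z_i=(y_i,x_i)$. For a weight vector $u$, let $\beta_u$ and $s_u$ be the minimizer and the minimum of $\frac1m\sum_iu_i(y_i-x_i^\top\beta)^2$.

Let $\Delta=R(x_{\rm out}-x_{\rm opt})/\chi$, and let $\Delta^*$ be its bootstrap analogue. Using block inversion for IHS, and writing $1$ for the all-ones vector,
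$$\begin{aligned}&\text{CS:}&&\Delta=\beta_1,&&\Delta^*=\beta_w-\beta_1,\\&\text{IHS:}&&\Delta=\Big(\frac1{s_1}-1,\ -\frac{\beta_1}{s_1}\Big),&&\Delta^*=\Big(\frac1{s_w}-\frac1{s_1},\ \frac{\beta_1}{s_1}-\frac{\beta_w}{s_w}\Big).\end{aligned}\tag{2}$$
In these coordinates the prediction norm is Euclidean, up to the factor $\chi$. Let $\Delta^{**}$ be a second replicate, based on independent weights $w'$. Put
$$\kappa=p/m,\qquad h=\sqrt p/m.$$
Note that $1/m$ and $\kappa/\sqrt m$ are $o(h)$, and that $h=o(m^{-1/2})$.

**Proposition 1.** *There are deterministic $\Lambda,\Lambda^*$ with $(\Lambda^*-\Lambda)/(\sqrt2h)=\theta_m(1+o(1))$ such that*
$$\frac{\|\Delta\|^2-\Lambda}{\sqrt2h}\Rightarrow N(0,1),\qquad\frac{(\|\Delta^*\|^2-\Lambda^*,\ \|\Delta^{**}\|^2-\Lambda^*)}{\sqrt2h}\Rightarrow N(0,I_2).$$

To deduce the theorem, we use the two-replicate device of Hoeffding (1952). For fixed $\tau$, the variable $\mathbb P(\|\Delta^*\|^2\le\Lambda^*+\sqrt2h\tau\mid S)$ has mean tending to $\Phi(\tau)$ and second moment tending to $\Phi(\tau)^2$. It therefore converges in probability to $\Phi(\tau)$. So does its empirical version, whose conditional variance is at most $1/B$. Hence
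$$\varepsilon(\alpha)^2/\chi^2=\Lambda^*+\sqrt2h\,(z_{1-\alpha}+o_P(1)).$$
The first limit in the proposition and Pólya's theorem give $\mathsf C_m=\Phi\big(z_{1-\alpha}+\theta_m(1+o(1))\big)+o(1)$. Considering subsequences on which $\theta_m$ converges in $[-\infty,\infty]$ completes the proof. ∎

### A.2 Lemmas supporting Proposition 1

Put $\xi_i=y_ix_i$ and $\Sigma=\mathbb E\,\xi_1\xi_1^\top$. The lemmas use only that the $z_i$ are i.i.d. and satisfy, for every matrix $M$,
$$\mathbb Ez_1z_1^\top=I,\qquad\mathbb E|z_1^\top Mz_1-\operatorname{tr}M|^4\le C\|M\|_F^4,\qquad\|\Sigma-I\|_*\le C,\tag{3}$$
where $\|\cdot\|_*$ is the nuclear norm.

Under Assumption 1, the second property follows from Bai and Silverstein (2010, Lemma B.26). For the third, write $z_1=[q_0\ Q_0]^\top s$, where the columns are orthonormal and $s$ has i.i.d. entries. Then $\Sigma-I=(\mathbb Es_1^4-3)\,Q_0^\top\operatorname{diag}(q_0^2)\,Q_0$, whose nuclear norm is at most $|\mathbb Es_1^4-3|$.

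Condition (3) implies $\mathbb E\xi_1=0$, $\mathbb E(\zeta^\top z_1)^8\le C\|\zeta\|^8$ and $\mathbb E\|x_1\|^8\le Cp^4$.

Call a deterministic sequence $u\in[0,\infty)^m$ *regular* if $\langle u\rangle=1$ and each $\langle u^j\rangle$ is bounded in $m$. Let $\varphi(x)=x/(1+x)$. For large $m$, there is a unique $c_u>0$ with $\langle\varphi(c_uu)\rangle=\kappa$. Define
$$a_u=\frac{c_u}\kappa,\qquad f_u=\varphi(c_uu),\qquad T(u,v)=\frac{\langle f_uf_v\rangle}{\kappa-\langle f_uf_v\rangle},\qquad U(u,v)=\frac1{m^2}\sum_{i\ne j}u_iv_j\,\xi_i^\top\xi_j.$$
The bound $|\varphi(x)-x+x^2|\le x^3$ gives $a_u=1+\kappa\langle u^2\rangle+O(\kappa^2)$ and
$$T(u,v)=\kappa\langle uv\rangle+\kappa^2\big\{\langle uv\rangle\langle u^2+uv+v^2\rangle-\langle u^2v+uv^2\rangle\big\}+O(\kappa^3).\tag{4}$$

**Lemma 1.** *If (3) holds and $u,v$ are regular, then*
$$\beta_u^\top\beta_v=T(u,v)+U(u,v)+o_P(h),\qquad s_u=\frac1{a_u}+\langle u(y^2-1)\rangle+o_P(m^{-1/2}).$$

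*Proof.* We use the standard leave-one-out method of random matrix theory. A superscript $(i)$ means that the $i$th weight is set to zero. We write $O_j(\delta)$ for a variable whose $L^j$ norm is at most $C\delta$. For a variable indexed by $i$, an extra factor $(1+u_i+v_i)^C$ is allowed. Regularity makes such factors bounded on average. Put $\omega=\sqrt\kappa+p^{-1/2}$, so that $\omega\to0$ and $1/m\le h\omega$.

*Step 1: regularization and moment bounds.* Oliveira (2016) proves the following. For $N$ i.i.d. isotropic vectors in $\mathbb R^p$ whose unit marginals have bounded fourth moments, the sample second-moment matrix has least eigenvalue at least $1-C\sqrt{(p+2\log(2/\delta))/N}$ with probability at least $1-\delta$.

By the Paley–Zygmund inequality, a fraction at least $1/(4\langle u^2\rangle)$ of the weights are at least $1/2$. Hence $X^\top D_uX\succeq(m/C)I$ outside an event of probability $Ce^{-m/C}$.

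We may therefore add $\|\beta\|^2/m$ to the objective defining $\beta_u$ and $s_u$. Outside that event, this changes $\beta_u$ by $O(\|\beta_u\|/m)$ and $s_u$ by $O(\|\beta_u\|^2/m)$, which is negligible. From now on,
$$G_u=(X^\top D_uX+I)^{-1},\qquad\gamma_u=\frac1m\sum_iu_i\xi_i,\qquad\beta_u=mG_u\gamma_u.$$
We claim that
$$\begin{gathered}\|mG_u\|=O_j(1)\ \text{for all }j,\qquad\|\beta_u\|=O_6(1),\\\|\gamma_u\|,\ \|\beta_u\|,\ \|mG_u\beta_v\|=O_4(\sqrt\kappa),\\\|mG_u-I\|_F=O_2(\sqrt{p\kappa}),\qquad\|mG_u\beta_v-\gamma_v\|=O_2(\kappa).\end{gathered}\tag{5}$$
The first line follows from the eigenvalue bound, $\|G_u\|\le1$, and $\|\beta_u\|^2\le\|mG_u\|\langle uy^2\rangle$. The vector $\gamma_u$ is a sum of independent centered terms with $\mathbb E\|\xi_i\|^4\le Cp^2$, which gives its bound. By Hölder's inequality, the exceptional event contributes an exponentially small amount to each remaining bound. We can thus treat $\|mG_u\|$ and $\|mG_v\|$ as bounded, and the second line follows.

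For the third line, put $H_u=(mG_u)^{-1}$. Then $\mathbb E\|H_u-I\|_F^2\le Cp^2/m$, which gives the Frobenius bound. Also,
$$mG_u\beta_v-\gamma_v=-mG_u\big\{mG_v(H_v-I)\gamma_v+(H_u-I)\gamma_v\big\},$$
$$(H_u-I)\gamma_v=\frac{\gamma_v}m+\frac1{m^2}\sum_{i,j}u_iv_j(x_ix_i^\top-I)\xi_j.$$
Terms with $i\ne j$ are orthogonal unless they involve the same pair, so their total second moment is $O(\kappa^2)$. The diagonal part has total variance $O(\kappa^3)$. Its mean has norm $O(\kappa)$, because $\mathbb E\|x_1\|^2|\zeta^\top\xi_1|\le Cp$ for unit $\zeta$. This proves (5). The same proof applies with a superscript $(i)$.

Set $q_i^u=x_i^\top G_u^{(i)}x_i$ and $r_i^u=y_i-x_i^\top\beta_u^{(i)}$. The Sherman–Morrison formula gives
$$\delta_i^u:=\beta_u-\beta_u^{(i)}=\frac{u_ir_i^uG_u^{(i)}x_i}{1+u_iq_i^u},\qquad y_i-x_i^\top\beta_u=\frac{r_i^u}{1+u_iq_i^u},\qquad s_u-s_u^{(i)}=\frac{u_i(r_i^u)^2}{m(1+u_iq_i^u)}.\tag{6}$$
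Integrating first over $z_i$ and then using (5), we obtain
$$q_i^u=O_4(\kappa),\qquad r_i^u\,x_i^\top\beta_v^{(i)}=O_2(\sqrt\kappa),\qquad r_i^ur_i^v-y_i^2=O_2(\sqrt\kappa).\tag{7}$$

*Step 2: the quantities $q_i^u$.* Put $\hat c=\operatorname{tr}G_u$. The matrix $G_u^{(i)}-G_u$ has rank at most one and lies between $0$ and $G_u^{(i)}$. Thus $\operatorname{tr}G_u^{(i)}-\hat c=O_4(1/m)$. Applying (3) to $G_u^{(i)}$ and to $G_u^{(i)}-I/m$ gives
$$q_i^u-\hat c=O_4(h),\qquad q_i^u-\hat c=\frac{\|x_i\|^2-p}m+O_2(h\omega).$$
The leading terms on the right are independent and centered, so $\langle u(q^u-\hat c)\rangle=O_2(h\omega)$.

Next, $\sum_i\varphi(u_iq_i^u)=\operatorname{tr}(G_uX^\top D_uX)=p-\hat c$. Since $|\varphi(x)-\varphi(x')-(x-x')|\le|x-x'|(x+x')$, it follows that
$$\langle\varphi(\hat cu)\rangle=\kappa+O_2(h\omega).$$
The map $c\mapsto\langle\varphi(cu)\rangle$ has derivative at least $1/2$ on $[0,C\kappa]$ for large $m$. We have $\hat c\le C\kappa$ outside the exceptional event, and $\hat c\le p$ always. Therefore
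$$\operatorname{tr}G_u^{(i)}-c_u=O_2(h\omega),\qquad q_i^u-c_u=O_2(h).\tag{8}$$

*Step 3: fluctuations.* Write $\Gamma=\beta_u^\top\beta_v$ and $U=U(u,v)$. Then
$$\Gamma-\Gamma^{(i)}=(\delta_i^u)^\top\beta_v^{(i)}+(\delta_i^v)^\top\beta_u^{(i)}+(\delta_i^u)^\top\delta_i^v.$$
The last term is at most $u_iv_i|r_i^ur_i^v|\,\|x_i\|^2\|G_u^{(i)}\|\|G_v^{(i)}\|=O_2(\kappa/m)$ in absolute value. The first term equals
$$\frac{u_i}m\cdot\frac{r_i^u\,x_i^\top(mG_u^{(i)}\beta_v^{(i)})}{1+u_iq_i^u}.$$
Replace $r_i^u$ by $y_i$, then $mG_u^{(i)}\beta_v^{(i)}$ by $\gamma_v^{(i)}$, and then $1+u_iq_i^u$ by 1. By (5) and (7), each replacement costs $O_2(\kappa/m)$. The second term is symmetric, so
$$\Gamma-\Gamma^{(i)}=\frac1m\xi_i^\top\big(u_i\gamma_v^{(i)}+v_i\gamma_u^{(i)}\big)+O_2(\kappa/m)=U-U^{(i)}+O_2(\kappa/m).$$
The Efron–Stein inequality now gives $\operatorname{var}(\Gamma-U)=O(\kappa^2/m)=o(h^2)$. The same display shows that $\mathbb E\Gamma^{(i)}=\mathbb E\Gamma+O(h\omega)$.

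*Step 4: the mean.* The normal equation is $\beta_u=\sum_iu_ix_i(y_i-x_i^\top\beta_u)$. Taking its inner product with $\beta_v$ and using (6),
$$\frac\Gamma m=\frac1m\sum_i\frac{u_i}{1+u_iq_i^u}\Big\{r_i^u\,x_i^\top\beta_v^{(i)}+\varphi(v_iq_i^v)\,r_i^ur_i^v\Big\}.\tag{9}$$
We show that replacing $(q_i^u,q_i^v)$ by $(c_u,c_v)$ changes the expectation of each summand by $O(h\omega)$. For the first term in braces, this follows from (7), (8) and Cauchy–Schwarz.

For the second term, let $\Psi_i$ be the change in the coefficient of $r_i^ur_i^v$. Then $\Psi_i=O_2(h)$, so (7) gives $\mathbb E\Psi_i(r_i^ur_i^v-y_i^2)=O(h\sqrt\kappa)$. Moreover,
$$|\Psi_i-u_iv_i(q_i^v-c_v)|\le C(1+u_i+v_i)^3\big(|q_i^u-c_u|+|q_i^v-c_v|\big)(q_i^u+q_i^v+c_v).$$
After multiplication by $y_i^2$, the right side has mean $O(h\kappa)$, by Hölder's inequality with exponents $2,4,4$. Finally, (8) and the last part of (3) give
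$$\mathbb E(q_i^v-c_v)y_i^2=\mathbb E\operatorname{tr}(G_v^{(i)}\Sigma)-c_v=O(h\omega).$$
This justifies the replacement.

By isotropy, $\mathbb E\,r_i^ux_i^\top\beta_v^{(i)}=-\mathbb E\Gamma^{(i)}$ and $\mathbb E\,r_i^ur_i^v=1+\mathbb E\Gamma^{(i)}$. Taking expectations in (9) therefore yields
$$\frac{\kappa-\langle f_uf_v\rangle}{c_u}\,\mathbb E\Gamma=\frac{\langle f_uf_v\rangle}{c_u}+O(h\omega).$$
The coefficient on the left tends to one, so $\mathbb E\Gamma=T(u,v)+o(h)$. Since $\mathbb EU=0$, the first assertion follows from Step 3.

*Step 5: the minimum value.* By (6) and (7), $s_u-s_u^{(i)}-u_iy_i^2/m=O_2(\sqrt\kappa/m)$. The Efron–Stein inequality gives $\operatorname{var}(s_u-\langle uy^2\rangle)=O(h^2)$. The normal equation also gives
$$s_u=\frac1m\sum_i\frac{u_iy_ir_i^u}{1+u_iq_i^u}.$$
Since $\mathbb Ey_ir_i^u=1$, (8) implies $\mathbb Es_u=\langle u/(1+c_uu)\rangle+O(h)=1/a_u+O(h)$. ∎

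**Lemma 2.** *Assume (3). Let $\eta,\eta'\in\mathbb R^m$ be deterministic, with bounded empirical moments of every order. If $\langle\eta^2\rangle,\langle\eta'^2\rangle\to\nu>0$ and $\langle\eta\eta'\rangle\to0$, then*
$$\frac{(U(\eta,\eta),\ U(\eta',\eta'))}{\sqrt2\,\nu h}\Rightarrow N(0,I_2).$$

*Proof.* We use de Jong (1987, Proposition 3.2). It concerns a sum $\sum_{i<j}Y_{ij}$, where $Y_{ij}$ depends on $(z_i,z_j)$ and has mean zero given either argument. The standardized sum is asymptotically normal if the sums of $\mathbb EY_{ij}^4$, of $\mathbb EY_{ij}^2Y_{il}^2$, and of $\mathbb EY_{ij}Y_{jl}Y_{lr}Y_{ri}$, over distinct indices, are each of smaller order than its squared variance.

Fix $(\tau,\tau')\ne0$ and take
$$Y_{ij}=\frac{2(\tau\eta_i\eta_j+\tau'\eta_i'\eta_j')}{m\sqrt p}\,\xi_i^\top\xi_j.$$
By (3), $\operatorname{tr}\Sigma^2$ and $\operatorname{tr}\Sigma^4$ equal $p+O(1)$, and $\mathbb E(\xi_1^\top\xi_2)^4\le Cp^2$. The variance therefore tends to $2\nu^2(\tau^2+\tau'^2)$. The three sums are $O(m^{-2})$, $O(m^{-1})$ and $O(\operatorname{tr}\Sigma^4/p^2)=O(1/p)$. The Cramér–Wold theorem finishes the proof. ∎

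The variance calculation also shows that $U(u,v)=O_P(h)$ whenever $\langle u^2\rangle$ and $\langle v^2\rangle$ are bounded.

**Remark.** Both lemmas apply to our random weights by conditioning. When all empirical moments converge in probability, every subsequence has a further subsequence along which they all converge almost surely. In particular, $\langle(w-1)^2\rangle\to1$ by Assumption 2. Also $\langle(w-1)(w'-1)\rangle\to0$: under a random permutation of $w'$, it has mean zero and variance $\langle(w-1)^2\rangle\langle(w'-1)^2\rangle/(m-1)$.

### A.3 Proof of Proposition 1

Let $F(c)=\mathbb E\varphi(cW)$. This function is infinitely differentiable on $[0,\infty)$, with Taylor coefficients $(-1)^{j-1}M_j$ at zero. Let $c(\kappa)$ be its inverse near zero, and put $a=a(\kappa)=c(\kappa)/\kappa$ and $a_0=1/(1-\kappa)$.

Since $f_1$ is the constant vector $\kappa$, we have $a_1=a_0$ and $T(1,1)=T(w,1)=\kappa a_0$. Next, $\langle\varphi(cw)\rangle=c-c^2\langle w^2/(1+cw)\rangle$. Assumption 2 therefore gives
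$$c_w=c(\kappa)+O_P(\kappa^2/\sqrt m),\qquad\langle f_w^2\rangle=\mathbb E\varphi(c(\kappa)W)^2+O_P(\kappa^2/\sqrt m).$$
Using $cF'(c)=F(c)-\mathbb E\varphi(cW)^2$, we obtain
$$a_w=a+o_P(m^{-1/2}),\qquad T(w,w)=\kappa a'/a+o_P(h).$$

Let $a_\star$ be the function $a$ that results when $F(c)$ is replaced by $-N(-c)$. Solving (1) gives
$$a_\star=a_0^2\quad\text{for CS},\qquad a_\star=2a_0-1\quad\text{for IHS}.$$
If $k<\infty$, inverting the two Taylor expansions gives
$$a-a_\star\sim(-1)^k(M_k-N_k)\kappa^{k-1},\qquad(a-a_\star)'\sim(-1)^k(k-1)(M_k-N_k)\kappa^{k-2}.\tag{10}$$
If $k=\infty$, the moments grow at most geometrically. Then $W$ is bounded, $F$ is analytic at zero, and $a=a_\star$.

*The case of CS.* Put $\varsigma^2=a_0/m$ and $V=a'/(aa_0)-1=1+(\log(a/a_\star))'/a_0$. Write $D=\Delta$ and $D^*=\Delta^*$. Lemma 1 and the bilinearity of $U$ give
$$\|D\|^2=p\varsigma^2+U(1,1)+o_P(h),\qquad\|D^*\|^2=Vp\varsigma^2+U(w-1,w-1)+o_P(h).\tag{11}$$
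Set $\Lambda=p\varsigma^2$ and $\Lambda^*=Vp\varsigma^2$.

*The case of IHS.* Let $D$ and $D^*$ be the last $p$ coordinates of $\Delta$ and $\Delta^*$. Replacing $1/s_1$ and $1/s_w$ by $a_0$ and $a$ changes their squared norms by $O_P(\kappa/\sqrt m)=o_P(h)$. The deterministic part of $\|D^*\|^2$ is then $\kappa(aa'-2aa_0^2+a_0^3)$. Since $a,a_0\to1$, equation (11) holds with
$$\varsigma^2=a_0^3/m,\qquad V=1+a(a-a_\star)'/a_0^3.$$
Put $\mu=a_0-1$ and $\mu^*=a-a_0$. By Lemma 1, the first coordinates are
$$\Delta_1=\mu-\langle y^2-1\rangle+o_P(m^{-1/2}),\qquad\Delta_1^*=\mu^*-\langle(w-1)(y^2-1)\rangle+o_P(m^{-1/2}).\tag{12}$$
As $\mu,\mu^*=O(\kappa)$, their squares are $\mu^2+o_P(h)$ and $\mu^{*2}+o_P(h)$. Set $\Lambda=p\varsigma^2+\mu^2$ and $\Lambda^*=Vp\varsigma^2+\mu^{*2}$. Since $\mu^*-\mu=a-a_\star$, we have $\mu^{*2}-\mu^2=O(\kappa^k)$.

In both cases, if $k<\infty$, then (10) gives
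$$V-1\sim(-1)^k(k-1)(M_k-N_k)\kappa^{k-2},\qquad\frac{\Lambda^*-\Lambda}{\sqrt2h}\sim\sqrt{p/2}\,(V-1)\sim\theta_m.\tag{13}$$
If $k=\infty$, then $V=1$ and $\Lambda^*=\Lambda$. The two normal limits follow from (11) and Lemma 2. ∎

## B Proof of Theorem 2

### B.1 High-level proof

For CS, let $Y\sim N(0,\varsigma^2I_p)$. For IHS, prepend an independent $N(\mu,2/m)$ coordinate.

**Proposition 2.** *Under the conditions of Theorem 2, for any deterministic closed convex sets $K_m$,*
$$\mathbb P(\Delta\in K_m)-\mathbb P(Y\in K_m)\to0,\qquad\mathbb P(\Delta^*\in K_m\mid S)-\mathbb P(\sqrt V\,Y\in K_m)\to0\ \text{ in probability}.$$

To deduce the theorem, express the norm in the coordinates of (2), and pass to a subsequence on which $\theta_m\to\theta\in[-\infty,\infty]$. For small $\delta>0$, let $\varepsilon_\pm$ be the $(1-\alpha\pm\delta)$-quantiles of $\sqrt V\|Y\|_\circ$, which has a continuous law. By Proposition 2 and $B\to\infty$, the estimate lies in $[\varepsilon_-,\varepsilon_+]$ with probability tending to one. Hence
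$$\mathbb P(\|Y\|_\circ\le\varepsilon_-)-o(1)\ \le\ \mathsf C_m\ \le\ \mathbb P(\|Y\|_\circ\le\varepsilon_+)+o(1).$$

Suppose $\theta_m\ge0$. Then $V\ge1$ for large $m$, so the probability on the left is at least $1-\alpha-\delta$. If $\theta=\infty$, nothing more is needed.

If $\theta$ is finite, then $\sqrt{d/2}\,(V-1)\to\theta$, and for IHS also $\sqrt m(\sqrt V-1)\mu\to0$. The log-likelihood ratio of $Y$ and $\sqrt V\,Y$ therefore has limits $N(\pm\theta^2/2,\theta^2)$ under the two laws. By the Neyman–Pearson lemma, the probability on the right is at most $\Phi(z_{1-\alpha+\delta}+\theta)+o(1)$.

Letting $\delta\to0$ proves the claim. When $\theta_m<0$, the same two arguments apply with the sides exchanged. ∎

### B.2 Proof of Proposition 2

The next lemma uses rotation invariance to reduce convex sets in growing dimension to convex sets in the plane.

**Lemma 3.** *Let $(Z_1,D_1)$ and $(Z_2,D_2)$ be random elements of $\mathbb R\times\mathbb R^p$, with $p\to\infty$, whose joint law is unchanged by a common rotation of $D_1$ and $D_2$. Let $Z_0\sim N(\mu_0,\tau_0^2)$ and $D_0\sim N(0,\varsigma_0^2I_p)$ be independent, and put*
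$$J_l=\Big(\frac{Z_l-\mu_0}{\tau_0},\ \sqrt2\Big(\frac{\|D_l\|}{\varsigma_0}-\sqrt p\Big)\Big).$$
*Suppose $(J_1,J_2)\Rightarrow N(0,I_4)$, and the cosine $\varrho$ of the angle between $D_1$ and $D_2$ tends to zero in probability. Then, uniformly over closed convex $K$, the events $E_l=\{(Z_l,D_l)\in K\}$ satisfy*
$$\mathbb P(E_1)=\mathbb P(E_0)+o(1),\qquad\mathbb P(E_1\cap E_2)=\mathbb P(E_0)^2+o(1).$$

*Proof.* For a unit vector $\vartheta$, the set $\{(z,r):r\ge0,\ (z,r\vartheta)\in K\}$ is convex. Let $K_\vartheta\subset\mathbb R^2$ be its image under the affine map defining $J_l$. Let $g(J)$ be the probability that $J\in K_\vartheta$ for a uniform $\vartheta$. Then $\mathbb P(E_l)=\mathbb Eg(J_l)$.

Given $(J_1,J_2,\varrho)$, the two directions are uniform among pairs with inner product $\varrho$. Conditional expectation from one direction to the other multiplies spherical harmonics of degree $j$ by the normalized Gegenbauer polynomial at $\varrho$. By Laplace's formula (Atkinson and Han, 2012, Chapter 2), this multiplier is
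$$\mathbb E_\zeta\big(\varrho+\mathrm i\sqrt{1-\varrho^2}\,\zeta\big)^j,$$
where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The base has modulus at most $\min\{1,|\varrho|+|\zeta|\}$. For $j\ge1$, the multiplier thus has modulus at most $|\varrho|+(p-1)^{-1/2}$. It follows that
$$\mathbb P(E_1\cap E_2)=\mathbb E\,g(J_1)g(J_2)+o(1).$$

The last expectation is an average of the probabilities that $(J_1,J_2)$ lies in the convex sets $K_\vartheta\times K_{\vartheta'}$. In fixed dimension, weak convergence to a nondegenerate normal law is uniform over convex sets (Ranga Rao, 1962), a fact that LWM also use. Applying it to $(J_1,J_2)$, to $J_1$ and to $J_0$ proves the lemma. ∎

We apply the lemma to $\Delta^*$ and $\Delta^{**}$, with the law of $\sqrt V\,Y$ as the reference. For CS, we add independent dummy normal coordinates $Z_l$. There are three hypotheses to check.

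*Invariance.* Rotating the rows of the Gaussian matrix $X$ rotates every $\beta_u$ and leaves every $s_u$ unchanged.

*The angle.* By Lemma 1 and (4), the inner product of the two $p$-dimensional parts is $\kappa\langle(w-1)(w'-1)\rangle+o_P(\kappa)=o_P(\kappa)$. Their squared norms are $\kappa(1+o_P(1))$.

*The joint limit.* For CS, this follows from (11) and Lemma 2. For IHS, take $\eta=w-1$ and $\eta'=w'-1$, and condition on the weights. We have
$$U(\eta,\eta)=\|\gamma_\eta\|^2-\mathbb E\big[\|\gamma_\eta\|^2\mid y\big]+O_P(h/\sqrt m).$$
Given $y$, the $p$ coordinate pairs of $\sqrt m(\gamma_\eta,\gamma_{\eta'})$ are i.i.d. centered normal, with covariance tending to $I_2$ in probability. So the limit in Lemma 2 holds conditionally on $y$.

The linear terms in (12) depend only on $y$. After multiplication by $\sqrt{m/2}$, those of the two replicates converge to $N(0,I_2)$, by Lyapunov's theorem. Finally, boundedness of $\theta_m$, together with (10) and (13), gives $\mu^*-\sqrt V\mu=O(h)=o(m^{-1/2})$. Thus $(J_1,J_2)\Rightarrow N(0,I_4)$.

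Lemma 3 now gives the mean and second moment of $\mathbb P(\Delta^*\in K_m\mid S)$, and the second assertion of Proposition 2 follows. For the first assertion, repeat the argument with $\eta=1$, using an independent copy of $\Delta$ as the second vector. ∎

## C Proof of Theorem 3

### C.1 The two inputs

Define two laws for a positive variable $L$, and write $l_j=\mathbb EL^j$.

| | Values | Probabilities | $l_1$ | $l_2$ | $l_3$ |
|---|---|---|---|---|---|
| Input 1 | $\frac12,\ 1,\ 4$ | $\frac{24}{147},\ \frac{119}{147},\ \frac4{147}$ | $1$ | $\frac97$ | $\frac{18}7$ |
| Input 2 | $\frac12,\ 1,\ 5$ | $\frac8{81},\ \frac{72}{81},\ \frac1{81}$ | $1$ | $\frac{11}9$ | $\frac{22}9$ |

Both laws have $l_3=2l_2$, but their values of $l_2$ differ by $4/63$. Each is the empirical law of a list of $3969$ numbers.

There is a multiset $\Omega\subset\{\pm1\}^{d+1}$ of size $O(d^4)$ whose coordinates are uniform and 8-wise independent (Alon et al., 1986). Let $[b_0\ A]$ have one row $\sqrt\ell\,\zeta$ for each $\ell$ in the list and each $\zeta\in\Omega$. Put $b=Ae_1+b_0$. Then $A^\top A=nI_d$, $A^\top b_0=0$ and $\|b_0\|^2=n$. The leverage scores are $\ell d/n$.

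Under uniform sampling, the reduction in Appendix A.1 produces rows $\sqrt{L_i}\,z_i$, with $L_i$ independent of $z_i$. Condition (3) involves only moments of degree at most eight, so it holds for $z_i$ just as it does for independent signs. Consequently, (2) holds for the rows $z_i$ with the weights $1$ and $w$ replaced by $L=(L_i)$ and $Lw$.

Put $u=L/\langle L\rangle$ and $v=Lw/\langle Lw\rangle$. By Assumption 2 and Chebyshev's inequality, both denominators are $1+O_P(m^{-1/2})$, and
$$\langle u^iv^j\rangle=l_{i+j}M_j+O_P(m^{-1/2}).$$
For a tuned bootstrap, we may pass to subsequences on which every $M_j$ converges, so Lemma 1 applies. Normalizing the weights leaves the minimizers unchanged, and
$$\frac1{s_L}=1+\kappa l_2+O_P(\kappa^2+m^{-1/2}),\qquad\frac1{s_{Lw}}=1+\kappa l_2M_2+O_P(\kappa^2+m^{-1/2}).\tag{14}$$

### C.2 Below the threshold

Suppose $d=o(m^{2/3})$, so that $\kappa^2=o(h)$, and use Efron's weights. For both algorithms, Lemma 1, (4) and (14) give
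$$\|\Delta\|^2=\kappa l_2+U(u,u)+o_P(h),\qquad\|\Delta^*\|^2=\kappa l_2+U(v-u,v-u)+o_P(h).$$
Both $\langle u^2\rangle$ and $\langle(v-u)^2\rangle$ tend to $l_2$. For a second replicate $v'$, we have $\langle(v-u)(v'-u)\rangle\to0$. Lemma 2 and the argument in Appendix A.1 show that the coverage tends to $1-\alpha$.

### C.3 Above the threshold

Suppose $d/m^{2/3}\to\infty$, so that $h=o(\kappa^2)$ and $m^{-1/2}=o(\kappa)$. Write $\sigma^2=M_2-1$. For CS, Lemma 1 and (4) give
$$\begin{aligned}\|\Delta\|^2&=\kappa l_2+\kappa^2(3l_2^2-2l_3)+o_P(\kappa^2),\\\|\Delta^*\|^2&=\kappa\sigma^2l_2+\kappa^2\big\{\sigma^2(3M_2+1)l_2^2-2(M_3-M_2)l_3\big\}+o_P(\kappa^2).\end{aligned}$$
For IHS, (2) and (14) add $3\kappa^2l_2^2$ to the first line. To the second line they add
$$\kappa^2l_2^2\big\{2M_2^2-2(1+M_2)+2+\sigma^4\big\}=\kappa^2l_2^2\,\sigma^2(3M_2-1).$$

For fixed $\delta>0$, the expected fraction of replicates that deviate from this expansion by more than $\delta\kappa^2$ tends to zero. By Markov's inequality, their empirical quantile obeys the same expansion. Using $l_3=2l_2$, we obtain on input $j$
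$$\log\frac{\lambda_m^2\,\varepsilon(\alpha)^2}{\|A(x_{\rm out}-x_{\rm opt})\|^2}=\Upsilon_j+o_P(\kappa),\qquad\Upsilon_j=\log(\lambda_m^2\sigma^2)+\kappa\big(C_1l_2^{(j)}-C_2\big),$$
where
$$C_1=\begin{cases}3\sigma^2+1&\text{for CS},\\6\sigma^2&\text{for IHS},\end{cases}\qquad C_2=\frac{4(M_3-M_2)}{\sigma^2}-4.$$

For Efron's weights, $\lambda_m=\sigma^2=1$, $C_1\le6$ and $C_2=8$. Since $l_2\le9/7$, we have $\Upsilon_j\le-2\kappa/7$ on both inputs. Both coverages therefore tend to zero, which completes part 1.

For any tuned bootstrap, the multiplier and the third moment cancel from the difference:
$$\Upsilon_1-\Upsilon_2=\tfrac4{63}C_1\kappa\ge2c_0\kappa$$
for a constant $c_0>0$. Thus, for each $m$, either $\Upsilon_1\ge c_0\kappa$ or $\Upsilon_2\le-c_0\kappa$. Along indices of the first kind, $\mathsf C_m^{(1)}\to1$. Along indices of the second kind, $\mathsf C_m^{(2)}\to0$. This proves part 2. ∎
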